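# A Fourth-Root Approximation of the Bayes Value for Bounded-Span Markov Chains with Observed Inputs, and Its Optimality under Randomized ETH

Claude

*Autonomous unpublished manuscript*

## 0. Summary

We study finite Markov decision processes driven by a fully observed i.i.d. input with $d$ possible values. The input distribution is unknown and has an arbitrary prior. Rewards lie in $[0,1]$ and the discount factor is $1-1/T$. We assume that, for every mixture of the candidate distributions, the ordinary value function has span at most $D$.

In section 2 we show that certainty equivalence with infrequent updating earns the Bayes value up to $O(Dd^{7/4}T^{1/4}\log^3T)$, although the cost of not knowing the distribution can be of order $T^{1/2}$. In section 3 we show that, under the randomized exponential time hypothesis (ETH), no algorithm polynomial in $T$ and in the size of the model achieves an exponent below $1/4$. This holds even for finite priors, $D=1$ and $d\le\log^5T$.

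## 1. Introduction and Preliminaries

Van Hee (1976) encloses the Bayes value between two bounds built from ordinary Markov decision problems. He then narrows the gap by backward induction over the posterior distributions. After $n$ observations there may be of order $n^{d-1}$ posteriors, so the question arises how close one can get to the Bayes value in polynomial time. We answer it, in terms of the exponent of the horizon, for models of bounded span in which the input is always visible (van Hee's case $B=S$).

The *state space* $S$, the *action space* $A$ and the *input set* $E$ are finite, and $d:=\#E$. A parameter $Z$ is drawn from a *prior* $q$ on a measurable space $\Theta$. Given $Z=\theta$, the *external process* $Y_1,Y_2,\dots$ is i.i.d. with distribution $p_\theta$ on $E$.

At time $n$ the controller, in state $X_n$, chooses $A_n$. It then sees $Y_{n+1}$, earns $r_n:=r(X_n,A_n,Y_{n+1})\in[0,1]$, and moves according to a known kernel $P(\cdot\mid X_n,A_n,Y_{n+1})$. Strategies may randomize and may use the whole history. With $\beta=1-1/T$ and $T\ge3$ we put

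$$v(s,q,\pi):=\mathbf E^\pi_{s,q}\sum_{n\ge0}\beta^nr_n,\qquad v(s,q):=\sup_\pi v(s,q,\pi).$$

The dependence of $r$ on the input is only a convenience. Storing each reward in the state and paying it one step later removes it, multiplies values by $\beta$, and increases spans by at most 1.

Let $Q_n$ be the posterior after $n$ inputs, and let $\mu_n:=\int p_\theta\,dQ_n$ be the *predictive distribution*. Let $u(s,\mu)$ be the value of the *ordinary problem* in which the inputs are i.i.d. with known distribution $\mu$. Write $\mathcal P$ for the closed convex hull of the $p_\theta$. Our only structural condition is the following.

**(C)** There is a $D\ge1$ with $\max_su(s,\mu)-\min_su(s,\mu)\le D$ for all $\mu\in\mathcal P$.

It holds if, under each $\mu\in\mathcal P$, every state can be reached from every other in expected time at most $D$. Indeed, if $\sigma$ is the travel time from $s$ to $s'$, then $u(s,\mu)\ge\mathbf E\beta^\sigma u(s',\mu)\ge u(s',\mu)-\mathbf E\sigma$. Individual policies may have many recurrent classes or mix arbitrarily slowly. We assume nothing about the smoothness of the prior or the separation of the $p_\theta$.

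The letter $C$ denotes absolute constants, and $\|\cdot\|$ is the $\ell_1$-norm. The product of $t$ copies of $\mu$ is $\mu^t$. The Hellinger distance is defined by $\rho(\nu,\mu)^2:=\sum_y(\sqrt{\nu(y)}-\sqrt{\mu(y)})^2$. We use the following standard facts without comment. The function $\rho^2$ is convex in each argument and is at most $\min\{2,\mathrm{KL}(\nu\|\mu)\}$. Moreover, for every event $G$,

$$\|\nu-\mu\|\le2\rho(\nu,\mu),\qquad \rho(\nu^t,\mu^t)^2\le t\rho(\nu,\mu)^2,\qquad |\sqrt{\nu(G)}-\sqrt{\mu(G)}|\le\rho(\nu,\mu).$$

The first lemma is a form of the usual square-root expansion of a likelihood ratio.

**Lemma 1.** If $\nu\ll\mu$ and the $Y_j$ are i.i.d. with distribution $\mu$, then

$$\mathbf E\Big|\prod_{j=1}^t\frac{\nu(Y_j)}{\mu(Y_j)}-1-\sum_{j=1}^t\Big(\frac{\nu(Y_j)}{\mu(Y_j)}-1\Big)\Big|\le5t\rho(\nu,\mu)^2.$$

**Proof.** Put $\rho:=\rho(\nu,\mu)$, $x_j:=\sqrt{\nu(Y_j)/\mu(Y_j)}-1$ and $V_j:=\prod_{i\le j}(1+x_i)-1$. Then $\mathbf Ex_j^2=\rho^2$, $\mathbf Ex_j=-\rho^2/2$ and $\mathbf EV_j^2\le\min\{2,j\rho^2\}$. The expression between the bars equals

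$$V_t^2-\sum_jx_j^2+2\sum_j(x_j-\mathbf Ex_j)V_{j-1}-\rho^2\sum_jV_{j-1}.$$

The first two terms have absolute mean at most $t\rho^2$ each. The last two have absolute mean at most $\sqrt2\,t\rho^2$ each; for the third we use that its summands are orthogonal. □

**Lemma 2.** Let $i_n:=\mathbf E_q\mathrm{KL}(p_Z\|\mu_n)$. For every prior and all $n,t\ge1$:

i) $\mathbf E_q\,\rho(p_Z,\mu_n)^3\le C(d/n)^{3/2}$;

ii) $i_n\le d/n$ and $\mathbf E_q\,\rho(\mu_{n+t},\mu_n)^2\le i_n-i_{n+t}$.

**Proof.** i) Let $\hat p$ be the empirical distribution of the first $n$ inputs. We have

$$\mathbf E_\theta\big(\sqrt{\hat p(y)}-\sqrt{p_\theta(y)}\big)^4\le4/n^2.$$

If $np_\theta(y)\ge1$, this follows from $(\sqrt x-\sqrt p)^4\le(x-p)^4/p^2$ and the fourth binomial moment. Otherwise it follows from $(\sqrt x-\sqrt p)^4\le(x-p)^2$.

Minkowski's inequality now gives $\mathbf E_q\rho(\hat p,p_Z)^4\le4d^2/n^2$. By convexity the same bound holds for $\rho(\hat p,\mu_n)$. The triangle inequality gives i).

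ii) The predictive distribution minimizes the posterior expected divergence. Compare it with Laplace's estimator $\tilde p:=(n\hat p+1)/(n+d)$, which satisfies $\mathbf E_\theta[p_\theta(y)/\tilde p(y)]\le(n+d)/(n+1)$. Jensen's inequality gives $i_n\le\log\frac{n+d}{n+1}\le d/n$. Conditioning on the first $n+t$ inputs shows that $i_n-i_{n+t}=\mathbf E_q\mathrm{KL}(\mu_{n+t}\|\mu_n)$. □

## 2. Approximations

Put $\lambda:=\log T$ and $\Omega:=d\lambda^3$. An *era* is a time interval $[n_0,2n_0)$ with $n_0$ a power of two. For each era define

$$\Lambda:=(n_0/d)^{3/4},\qquad L:=\text{the largest power of two not exceeding }\max\{1,\Lambda/\Omega\}.\tag{2.1}$$

Cut the era into *blocks* of length $L$. Time 0 is a block by itself. Let $[n]$ be the first time of the block containing $n$.

The strategy $\hat\pi$ uses at time $n$ an optimal stationary policy of the ordinary problem with input distribution $\mu_{[n]}$. The corresponding approximation of the value is

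$$\hat v(q):=\sum_{n\ge0}\beta^n\,\mathbf E_q\,g(\mu_{[n]}),\qquad g(\mu):=(1-\beta)\min_su(s,\mu).\tag{2.2}$$

The idea of the analysis is as follows. Within a block the predictive distribution moves by about $\sqrt L/n_0$. Charging this whole movement as an error leads only to the exponent $1/3$. But the movement matters only if different nearly optimal strategies respond to it differently. In that case $\mathbf E_qg(\mu_n)$ must increase, and its total increase after time $n_0$ is $O(D\sqrt{d/n_0})$. Since the state can remember past inputs for any length of time, we need this argument on every dyadic time scale.

In lemmas 3–6 we fix a distribution $Q$ on $\Theta$, later the posterior at the start of a block, and we count time from that moment. Put

$$\mu:=\int p_\theta\,dQ,\qquad m_i:=\int\rho(p_\theta,\mu)^i\,dQ.$$

Inputs with $\mu(y)=0$ are discarded. We write $\mathbf E_\nu$ when the inputs are i.i.d. with distribution $\nu$, and $\mathbf E_Q$ in the Bayesian model with prior $Q$.

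Let $f$ be an optimal stationary policy for $\mu$, and let $h:=u(\cdot,\mu)-\min_su(s,\mu)$. Define

$$k_{s,a}(y):=r(s,a,y)+\beta\sum_{s'}P(s'\mid s,a,y)h(s'),\qquad c(s,a):=g(\mu)+h(s)-\langle\mu,k_{s,a}\rangle .$$

The optimality equation says that $c\ge0$ and $c(s,f(s))=0$. Up to sign, $c$ is van Hee's function $\varphi$, taken at $\mu$ instead of at a parameter value. Write $k_j:=k_{X_j,A_j}$, $c_j:=c(X_j,A_j)$, $K_\tau:=\sum_{j<\tau}k_j$ and $\Gamma_\tau:=\sum_{j<\tau}c_j$. Since $0\le k_{s,a}\le2D$,

$$|\langle\xi,k_{s,a}\rangle|\le D\|\xi\|\quad\text{whenever }\textstyle\sum_y\xi(y)=0.\tag{2.3}$$

Thus the optimality operator for $\nu$ moves $u(\cdot,\mu)$ by at most $D\|\nu-\mu\|$, and

$$|g(\nu)-g(\mu)|\le2D\rho(\nu,\mu).\tag{2.4}$$

For every strategy and every $\nu$ we have the identity

$$\mathbf E_\nu[r_j-g(\mu)]=\mathbf E_\nu\big[\langle\nu-\mu,k_j\rangle-c_j+h(X_j)-\beta h(X_{j+1})\big].\tag{2.5}$$

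**Lemma 3.** Let $\mathbb P,\mathbb P'$ be two laws of $(Y_1,\dots,Y_\tau)$, and let $\pi$ be a strategy. There are a strategy $\pi'$ and a set $G$ of input sequences such that $\pi'$ acts as $\pi$ before time $\tau$ on every sequence outside $G$, and

$$\mathbf E^{\pi'}_{\mathbb P'}\Gamma_\tau\le4\,\mathbf E^\pi_{\mathbb P}\Gamma_\tau,\qquad \mathbb P(G)\le\rho(\mathbb P,\mathbb P')^2,\qquad \mathbb P'(G)\le4\rho(\mathbb P,\mathbb P')^2.$$

**Proof.** Let $\sigma$ be the first $j$ with $\mathbb P'(Y_1,\dots,Y_j)>4\mathbb P(Y_1,\dots,Y_j)$. Let $\pi'$ follow $\pi$ before time $\sigma$ and $f$ from then on. Then $c_j=0$ for $j\ge\sigma$, and for $j<\sigma$ the likelihood ratio of the history is at most 4. This proves the first inequality.

The set $G:=\{\sigma<\tau\}$ satisfies $2\sqrt{\mathbb P(G)}\le\sqrt{\mathbb P'(G)}\le\sqrt{\mathbb P(G)}+\rho(\mathbb P,\mathbb P')$, which gives the other two. □

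One observation $y$ changes the predictive distribution by

$$\zeta(y):=\int(p_\theta-\mu)\frac{p_\theta(y)}{\mu(y)}\,dQ.$$

We have $\|\zeta(y)\|\le2$ and $\sum_y\mu(y)\zeta(y)=0$. Put $\Xi_t:=\sum_{j=1}^t\zeta(Y_j)$.

Let $\mathcal A_\tau$ be the set of pairs $(b,\gamma)=(\mathbf E_\mu K_\tau,\mathbf E_\mu\Gamma_\tau)$, as the starting state and the strategy vary. The policy $f$, used from a fixed state, gives a pair $(b_\tau,0)$. We measure how differently nearly optimal strategies respond to new information by

$$J_{\tau,t}:=\sup_{(b,\gamma)\in\mathcal A_\tau}\Big\{\tfrac12\mathbf E_\mu|\langle\Xi_t,b-b_\tau\rangle|-4\gamma\Big\}\ \ge0.\tag{2.6}$$

**Lemma 4.** For $\tau\le T$ and every $t$,

$$J_{\tau,t}\le\tau\,\mathbf E_Q[g(\mu_t)-g(\mu)]+CD\big(1+\tau^{3/2}\,\mathbf E_Q\rho(\mu_t,\mu)^2+\tau t\,m_3\big).$$

**Proof.** Let $(b,\gamma)\in\mathcal A_\tau$ come from the strategy $\pi$. Let $\nu\in\mathcal P$ and $\rho:=\rho(\nu,\mu)$. Apply lemma 3 with $\mathbb P=\mu^\tau$ and $\mathbb P'=\nu^\tau$. Then

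$$\mathbf E_\nu^{\pi'}\Gamma_\tau\le4\gamma,\qquad \mu^\tau(G)\le\min\{1,\tau\rho^2\}\le\sqrt\tau\rho.$$

Also $\|\nu^\tau-\mu^\tau\|\le2\sqrt\tau\rho$, and $|\langle\nu-\mu,K_\tau\rangle|\le2\tau D\rho$ by 2.3. Changing first the law and then the strategy, we get

$$\mathbf E^{\pi'}_\nu\langle\nu-\mu,K_\tau\rangle\ge\langle\nu-\mu,b\rangle-8D\tau^{3/2}\rho^2 .$$

Sum 2.5 over $j<\tau$. Since $\tau\le T$, the terms with $h$ add up to a number in $[-D,2D]$. This gives a lower bound for $\mathbf E_\nu^{\pi'}\sum_{j<\tau}r_j$. The same identity, with $\nu$ in the role of $\mu$, gives the upper bound $\tau g(\nu)+2D$. Together they yield

$$\tau\big(g(\nu)-g(\mu)\big)\ge\langle\nu-\mu,b\rangle-4\gamma-3D-8D\tau^{3/2}\rho(\nu,\mu)^2.\tag{2.7}$$

Use 2.7 with $\nu=\mu_t$ for both $(b,\gamma)$ and $(b_\tau,0)$, and take the larger inner product. As $\mathbf E_Q\mu_t=\mu$, this maximum has expectation $\frac12\mathbf E_Q|\langle\mu_t-\mu,x\rangle|$, where $x:=b-b_\tau$. By Bayes' formula,

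$$\mathbf E_Q|\langle\mu_t-\mu,x\rangle|=\mathbf E_\mu\Big|\int\langle p_\theta-\mu,x\rangle\prod_{j=1}^t\frac{p_\theta(Y_j)}{\mu(Y_j)}\,dQ\Big|.$$

If we replace the product by its linear approximation from lemma 1, the right-hand side becomes $\mathbf E_\mu|\langle\Xi_t,x\rangle|$. Since $|\langle p_\theta-\mu,x\rangle|\le4\tau D\rho(p_\theta,\mu)$, the error is at most $20D\tau t\,m_3$. □

In the next two lemmas $T$ exceeds an absolute constant and $d\le T$. The numbers $\Lambda,L$ belong to an era with $n_0\le T\lambda$ and $L\ge2$, so that $\Omega L\le\Lambda\le T/2$. Put

$$J:=\sum_{\tau,t}\frac{J_{\tau,t}}{1+\tau t/\Lambda^2},\tag{2.8}$$

where $\tau$ and $t$ run through the powers of two with $\tau\le L\le t\le T^5$. The sum has at most $C\lambda^2$ terms.

**Lemma 5.** For every starting state and every strategy,

$$|\mathbf E_\mu\langle\Xi_L,K_L\rangle|\le\tfrac18\mathbf E_\mu\Gamma_L+C(D+J/\lambda^3).$$

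**Proof.** We have $\mathbf E_\mu\langle\zeta(Y_{i+1}),k_j\rangle=0$ for $i\ge j$. Each remaining pair $0\le i<j<L$ lies in exactly one product $I\times I'$, where $I$ and $I'$ are the left and right halves of a dyadic subinterval of $[0,L)$. There are $L/(2\tau)$ such products with halves of length $\tau$.

Fix one of them. Let $\Delta_y$ be the number of $i\in I$ with $Y_{i+1}=y$, minus $\tau\mu(y)$. Let $(b,\gamma)\in\mathcal A_\tau$ be the conditional expectation of $\sum_{j\in I'}(k_j,c_j)$ given the history at the start of $I'$. That history determines $\Delta_y$, and $\mathbf E_\mu\Delta_y=0$. So the contribution of $I\times I'$ is

$$\sum_y\mathbf E_\mu\big[\Delta_y\,\langle\zeta(y),b-b_\tau\rangle\big].\tag{2.9}$$

*Negligible parts.* The inner product in 2.9 is at most $4\tau D$ in absolute value, and

$$\mathbf E_\mu|\Delta_y|\le2\min\{\tau\mu(y),\sqrt{\tau\mu(y)}\}.$$

Hence the inputs with $\mu(y)<T^{-2}$ contribute, over all products together, at most $4DdL^2/T^2\le D$.

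Put $x_y:=20\lambda\max\{1,\sqrt{\tau\mu(y)}\}$. By Bernstein's inequality,

$$\mathbb P(|\Delta_y|>x_y)\le2\exp\Big(-\frac{x_y^2}{2\tau\mu(y)+2x_y/3}\Big)\le2T^{-15}.$$

As $|\Delta_y|\le L$, these events contribute at most $8DdL^3T^{-15}\le D$ in total.

*Main part.* For $\mu(y)\ge T^{-2}$, let $t=t(\tau,y)$ be the least power of two with

$$t\ge\max\{\Lambda^2/\tau,\ \Omega^2/\mu(y)\}.$$

Then $L\le t\le T^5$. Since $\Omega\tau\le\Lambda$, we also have

$$t\mu(y)\ge\Omega^2\max\{1,\tau\mu(y)\},\qquad \tau t\min\{1,\tau\mu(y)\}\le2\Lambda^2.\tag{2.10}$$

The Marcinkiewicz–Zygmund inequality states that $\mathbf E(\sum V_i^2)^{1/2}\le C\,\mathbf E|\sum V_i|$ for independent centred variables $V_i$. If $N$ is binomial with mean at least 1, Hölder's inequality gives

$$\mathbf E\sqrt N\ge(\mathbf EN)^{3/2}(\mathbf EN^2)^{-1/2}\ge\sqrt{\mathbf EN/2}.$$

Apply these facts to $V_i=\langle\zeta(Y_i),x\rangle$ for a fixed vector $x$, keeping in the square function only the terms with $Y_i=y$. We obtain

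$$\sqrt{t\mu(y)}\,|\langle\zeta(y),x\rangle|\le C\,\mathbf E_\mu|\langle\Xi_t,x\rangle|.$$

By 2.6, every element of $\mathcal A_\tau$ therefore satisfies

$$|\langle\zeta(y),b-b_\tau\rangle|\le C\,\frac{J_{\tau,t}+\gamma}{\sqrt{t\mu(y)}}.\tag{2.11}$$

Insert 2.11 in 2.9 on the event $|\Delta_y|\le x_y$. By 2.10 the coefficient of $\gamma$ is at most $C\lambda/\Omega$. For fixed $\tau$ the intervals $I'$ are disjoint. Summing over the intervals, the inputs and the at most $2\lambda$ values of $\tau$, the terms with $\gamma$ give at most

$$\frac{Cd\lambda^2}{\Omega}\,\mathbf E_\mu\Gamma_L=\frac C\lambda\,\mathbf E_\mu\Gamma_L\le\tfrac18\mathbf E_\mu\Gamma_L .$$

For the terms with $J_{\tau,t}$ we use $t\ge\Lambda^2/\tau$ and 2.10:

$$\frac{\mathbf E_\mu|\Delta_y|}{\sqrt{t\mu(y)}}\Big(1+\frac{\tau t}{\Lambda^2}\Big)\le2\sqrt{\frac\tau t}+\frac{2\tau}{\Lambda^2}\sqrt{\tau t\min\{1,\tau\mu(y)\}}\le\frac{5\tau}\Lambda .$$

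Multiplying by the number $L/(2\tau)$ of products and summing over $\tau$ and $y$ gives at most $Cd(L/\Lambda)J\le CJ/\lambda^3$. □

**Lemma 6.** For a suitable absolute constant $C$, put

$$\varepsilon(Q):=C\big\{D(1+L^2m_3+L^2m_1/T)+J/\lambda^3\big\}.$$

Then, for every starting state, the quantity $\mathbf E_Q^\pi\sum_{j<L}\beta^j(r_j-g(\mu))$ is

i) at most $\varepsilon(Q)$ for every strategy $\pi$;

ii) at least $-\varepsilon(Q)$ for $\pi=f$.

**Proof.** Put $H(\pi):=\int\mathbf E^\pi_{p_\theta}\langle p_\theta-\mu,K_L\rangle\,dQ$. Multiply 2.5 by $\beta^j$, sum over $j<L$, and integrate over $\nu=p_\theta$. The terms with $h$ telescope, and $1-\beta^j\le L/T$. So the quantity in the lemma differs from

$$H(\pi)-\mathbf E_Q^\pi\sum_{j<L}\beta^jc_j\tag{2.12}$$

by at most $D+2DL^2m_1/T$.

The conditional law of $K_L$ given the inputs does not depend on their distribution. Hence lemma 1 and 2.3 give, for every strategy,

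$$|H(\pi)-\mathbf E^\pi_\mu\langle\Xi_L,K_L\rangle|\le10DL^2m_3.\tag{2.13}$$

Under $f$ all $c_j$ vanish, so ii) follows from 2.13 and lemma 5.

For i), apply lemma 3 with $\mathbb P=\int p_\theta^L\,dQ$ and $\mathbb P'=\mu^L$. By convexity $\rho(\mathbb P,\mathbb P')^2\le Lm_2$. Thus

$$\mu^L(G)\le4Lm_2,\qquad p_\theta^L(G)\le8Lm_2+2L\rho(p_\theta,\mu)^2.$$

Since $m_1m_2\le m_3$, it follows that $|H(\pi)-H(\pi')|\le40DL^2m_3$. Now apply 2.13 and lemma 5 to $\pi'$, and use $\mathbf E_\mu^{\pi'}\Gamma_L\le4\mathbf E_Q^\pi\Gamma_L$. This gives

$$H(\pi)\le\tfrac12\mathbf E_Q^\pi\Gamma_L+50DL^2m_3+C(D+J/\lambda^3).$$

Because $\beta^L\ge\frac12$, the first term on the right is cancelled in 2.12. □

**Theorem 7.** Assume (C). For every prior $q$ and every $s\in S$,

$$\hat v(q)-\delta\le v(s,q,\hat\pi)\le v(s,q)\le\hat v(q)+\delta,\qquad \delta:=CD\,d^{7/4}\,T^{1/4}\log^3T.$$

The constant $C$ is absolute. In particular it does not depend on $S$, $A$, $\Theta$ or $q$.

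**Proof.** All the values lie in $[0,T]$, so we may assume that $T$ is large and $d\le T$. For any strategy,

$$v(s,q,\pi)-\hat v(q)=\sum_n\beta^n\,\mathbf E^\pi_{s,q}[r_n-g(\mu_{[n]})].$$

The eras with $n_0>T\lambda$ contribute at most $T\beta^{T\lambda}\le1$ in absolute value. A block of length 1 at time $n$ contributes at most $\beta^n$ in absolute value. To every other block we apply lemma 6, conditionally on the history at its first time $n$, with $Q=Q_n$.

We claim that the average of $\mathbf E_q\varepsilon(Q_n)$ over the blocks of such an era is at most $CD$. By lemma 2,

$$\mathbf E_qm_3\le C/\Lambda^2,\qquad L^2\,\mathbf E_qm_1/T\le n_0/(dT\Omega^2)\le1.$$

It remains to bound $J$. Let $(x_n)$ be any sequence and let $t$ be a multiple of $L$. Summation over the first times $n$ of the blocks of the era gives

$$\sum_n(x_{n+t}-x_n)=\sum_{0\le i<t/L}(x_{2n_0+iL}-x_{n_0+iL}).$$

So the average of $x_{n+t}-x_n$ is, in absolute value, at most $t/n_0$ times the span of $(x_n)_{n\ge n_0}$.

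For $x_n=\mathbf E_qg(\mu_n)$ this span is at most $4D\sqrt{d/n_0}$, as we see by comparing with $\mathbf E_qg(p_Z)$ and using 2.4 and lemma 2. For $x_n=i_n$ it is at most $d/n_0$. By lemmas 4 and 2, the average of $\mathbf E_qJ_{\tau,t}$ is therefore at most

$$CD\Big(1+\frac{\tau t\sqrt d}{n_0^{3/2}}+\frac{\tau^{3/2}td}{n_0^2}+\frac{\tau t}{\Lambda^2}\Big)\le CD\Big(1+\frac{\tau t}{\Lambda^2}\Big).$$

By 2.8 the average of $\mathbf E_qJ$ is at most $CD\lambda^2$, which proves the claim.

Every era has $n_0/L\le2d^{7/4}n_0^{1/4}\lambda^3$ blocks. Finally, the sum of $\beta^{n_0}n_0^{1/4}$ over all powers of two is at most $CT^{1/4}$. □

**Remark 2.14.** Van Hee's bounds can both be wrong by order $T^{1/2}$. His upper bound is $w=\int u(s,p_\theta)\,dq$. His lower bound $\ell$ is the best return of a stationary policy that is optimal for some $\theta$.

Take one state, $A=E=\Theta=\{-1,1\}$, the uniform prior and $p_\theta(y)=\frac12(1+\theta yT^{-1/2})$. The reward is 1 if $a=y$ and 0 otherwise. Then $\ell=T/2$ and $w=T/2+\sqrt T/2$. The Bayes strategy follows the majority of the past inputs. With $\Phi$ the standard normal distribution function, the central limit theorem gives

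$$v-\frac T2\sim\frac{\sqrt T}2\int_0^\infty e^{-x}\big(2\Phi(\sqrt x)-1\big)\,dx=\sqrt{T/12}.$$

So no argument that bounds the loss of a strategy by its distance from $w$ can prove theorem 7.

## 3. Computational aspects and additional remarks

In this section $\Theta$ is finite and the model is given by tables of rational numbers. An algorithm is *polynomial* if its running time is polynomial in the size of the tables and in $T$. A controller is *polynomial* if it computes $A_n$ from the tables and the history in time polynomial in the size, $T$ and $n$. Both may randomize, and an algorithm may fail with probability $1/3$.

**Corollary 8.** Under (C), a polynomial controller loses at most $CDd^{7/4}T^{1/4}\log^3T$ against $v(s,q)$, and a polynomial algorithm computes $v(s,q)$ with the same accuracy.

**Proof.** The strategy $\hat\pi$ needs Bayes' formula and one linear program per block. Its return can be estimated to within a constant from $O(T^2)$ simulated runs of length $\lceil T\log T\rceil$. □

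For the converse we need the *randomized exponential time hypothesis*; see Impagliazzo, Paturi and Zane (2001) and Dell et al. (2014).

**(H)** There is a $c>0$ such that no randomized algorithm with error probability $1/3$ decides satisfiability of 3-CNF formulas with $m$ variables in time $O(2^{cm})$.

We also use the sparsification lemma of Impagliazzo, Paturi and Zane. For each $\delta>0$, it rewrites such a formula, in time $2^{\delta m}\mathrm{poly}(m)$, as a disjunction of at most $2^{\delta m}$ 3-CNF formulas with $O_\delta(m)$ clauses each. We can then give each occurrence of a variable its own copy, and join the copies by a cycle of implications. Hence (H) excludes running time $2^{o(m)}$ already for formulas in which each variable occurs at most three times.

**Theorem 9.** Assume (H) and let $\epsilon>0$. Consider the models with a finite parameter set and $d\le\log^5T$ that satisfy (C) with $D=1$. On this class:

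i) no polynomial algorithm computes $v(s,q)$ to within $T^{1/4-\epsilon}$;

ii) no polynomial controller always earns at least $v(s,q)-T^{1/4-\epsilon}$.

**Proof.** Part ii) follows from i) by simulating the controller.

For i) we build a model in which the controller earns bonuses by acting as the prover in the sum-check protocol of Lund, Fortnow, Karloff and Nisan (1992). The state space is too small to hold the verifier's random challenges. They are held by the posterior instead, and a forecasting task makes it unprofitable to misreport them.

The notation below is local to this proof. The formula has $m$ variables, each occurring at most three times, and $m$ is large.

*Step 1: arithmetic form of the formula.* Put $b:=\lfloor\frac12\log_2m\rfloor$ and $R:=\lceil m/b\rceil$. Divide the variables into $R$ groups of size $b$, adding dummy variables if necessary. Let $N$ be a prime between $m^2$ and $m^3$. Identify the assignments to one group with $G:=\{0,\dots,2^b-1\}\subset\mathbb F_N$.

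By interpolation, each literal of group $j$ is a polynomial in $x_j$ of degree less than $2^b$. Define

$$F:=\prod_{\text{clauses}}\Big(1-\prod_{\text{literals}}(1-\text{literal})\Big),\qquad F_j(x_1,\dots,x_j):=\sum_{x_{j+1},\dots,x_R\in G}F(x_1,\dots,x_R).$$

The degree in each variable is at most $\Delta:=3b2^b$, and $R\Delta/N\to0$.

The constant $F_0$ is the number of satisfying assignments modulo $N$. This number is at most $4^m$. So the formula is satisfiable if and only if $F_0\ne0$ for one of the first $m$ primes above $m^2$, all of which are below $m^3$. It therefore suffices to decide whether $F_0\ne0$, with error probability at most $1/3$, in time $2^{O(R)}=2^{o(m)}$. Repetition makes the error small enough to treat all $m$ primes.

*Step 2: the external process.* Fix an integer $\sigma\ge6$ with $(8\sigma-4)\epsilon\ge12$, and put

$$z:=32^R,\qquad M:=z^\sigma,\qquad U:=z^3M^3,\qquad T:=M^8z^{-4},$$

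$$\alpha_j:=2^{R-j}\,4mM^6,\qquad \nu_j:=\frac1{4\alpha_j}\quad(1\le j\le R),\qquad \nu_0:=\frac1R\Big(1-\sum_{j=1}^R\nu_j\Big)\ge\frac1{2R}.$$

Let $\omega:=1+1/(MU)$ and $\psi(x):=\omega^x/(1+\omega^x)$. The prior is uniform on $\Theta:=\{-1,1\}^R$.

An input is a pair $(j,e)$ with $1\le j\le R$ and $e\in\{\pm1,\pm U,\pm2U,\dots,\pm NU\}$. Its probability is

$$p_\theta(j,e):=\begin{cases}\nu_0\,\psi(\theta_je),&|e|=1,\\[2pt] (\nu_j/N)\,\psi(\theta_je),&|e|>1.\end{cases}$$

Inputs with $|e|>1$ are called *jumps of type $j$*. They occur with probability $\nu_j$ under every $\theta$.

Let $W_n^j$ be the sum of the values $e$ among the first $n$ inputs with first component $j$. Since $\psi(e)/\psi(-e)=\omega^e$, the posterior probability of $\theta_j=1$ is $\psi(W^j_n)$.

*Step 3: forecasts.* We first describe *raw* rewards, which are rescaled in step 4. One component of the state cycles through $1,\dots,R$, whatever the controller does. When it equals $j$, the action includes a *forecast on $j$*, which is an integer $i\in[-M,M]$.

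Let $\chi_j(y):=e$ if $y=(j,e)$ with $|e|=1$, and $\chi_j(y):=0$ otherwise. Put $\eta:=\nu_0(2\psi(1)-1)\ge1/(6RMU)$. The forecast earns

$$\frac1{4M}\sum_{l=-M+1}^i\big[\chi_j(Y_{n+1})-\eta(2\psi(lU)-1)\big]\in[-1,1].$$

Its conditional mean is

$$\frac\eta{2M}\sum_{l=-M+1}^i\big[\psi(W_n^j)-\psi(lU)\big].$$

The *loss* of a forecast is the amount by which this mean falls short of its maximum over $i$. Let $v_0$ be the expected discounted return from forecasts without loss. It does not depend on the controller's other decisions.

Call $W_n^j$ *clear* if $|W_n^j|<MU$ and its distance from $U\mathbb Z$ is at least $U/z$. In that case the best forecast is $\lfloor W_n^j/U\rfloor$. As $\psi'\ge1/(11MU)$ on $[-MU,MU]$, every other forecast then has loss at least

$$\frac\eta{2M}\cdot\frac1{11MU}\cdot\frac Uz\ge\frac1{132Rz^4M^6}.\tag{3.1}$$

*Step 4: the checker.* The other component of the state is a deterministic machine with a clock, which runs one *session* after another.

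A session starts with, for $j=1,\dots,R$ in turn, a *window* of $\alpha_j$ steps followed by an *audit of $j$*. After that the checker goes through the literal occurrences of the formula, clause by clause, and holds an audit of the group of each. Every audit lasts $M^6$ steps, and there are at most $4m$ audits. The length $L$ of a session therefore satisfies $L\le2^R\,4mM^6\le zM^6$.

Every action includes a polynomial over $\mathbb F_N$ of degree at most $\Delta$. The checker reads the one chosen at the first step of window $j$, which we call $f_j$. In an audit of $j$, the residue modulo $N$ of the first forecast on $j$ is called the *report*. Let $x_j'$ be the report in the audit directly after window $j$.

The session is *won* if the following four conditions hold.

a) It is *regular*: for each $j$, a jump of type $j$ occurs in window $j$, and none occurs later in the session.

b) In each audit, all forecasts on the audited group have the same residue.

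c) $\sum_{x\in G}f_1(x)\ne0$, and $\sum_{x\in G}f_{j+1}(x)=f_j(x_j')$ for $j<R$.

d) $f_R(x_R')$ equals the value of $F$ obtained by evaluating each literal occurrence at the report from its own audit.

A won session pays a *bonus* $z^{-5}$ at its last step. Besides its clock, the checker stores one polynomial and a bounded number of field elements and flags. It clears this memory at the start of each session. Initially the clock shows 0.

Finally, any action may include a *reset*. This puts the checker in a state of the controller's choice and costs a fee of 1. No bonus is paid at that step.

Raw rewards lie in $[-2,2]$, and we set $r:=(2+\text{raw reward})/(4R)\in[0,1/R]$. Using a reset, every state can be reached from every other within $R$ steps, whatever the inputs. So (C) holds with $D=1$. Also $d=R(2N+2)\le\log^5T$.

Since $\Delta\log N=o(R)$, all tables can be written down in time $T^{O(1)}$, and $T=2^{O(R)}$. The optimal raw value is $v^*:=4R\,v(s,q)-2T$.

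*Step 5: two probability estimates.* The probability $\kappa$ that a prescribed stretch of $L$ inputs is regular does not depend on $\theta$.

Since $\sum_{1\le i<j}\nu_i\le\nu_j$, window $j$ has no jump of a lower type with probability at least $3/4$. Given this, it has a jump of type $j$ with probability at least $1-e^{-1/4}\ge1/5$. The audits have total length at most $\alpha_R$, so they contain no jump with probability at least $1/2$. By independence,

$$\kappa\ge\tfrac12(3/20)^R\ge14^{-R}.\tag{3.2}$$

Let $\mathcal B_k$ be the event that some $W_n^j$ with $kL\le n\le(k+2)L$ is not clear. Put $\Sigma:=\sum_{k\ge0}\beta^{kL}\ge T/L$. We claim that

$$\sum_{k\ge0}\beta^{kL}\,\mathbb P(\mathcal B_k)\le\frac{CR}z\,\Sigma=o(\kappa)\,\Sigma.\tag{3.3}$$

The indices with $kL\notin[T/z,zT]$ have total weight at most $C\Sigma/z$. For any other $k$, fix $\theta$ and $j$, and consider three events.

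First, the increments of $W^j$ have second moment $s_2\le2N^2U^2/M^6$. Their mean is at most $s_2/(2MU)$ in absolute value, because $|2\psi(e)-1|\le|e|/(2MU)$. We have $2zTs_2\le4N^2z^{-3}(MU)^2$. By Kolmogorov's inequality, $|W^j|$ reaches $MU$ by time $2zT$ with probability at most $16N^2z^{-3}\le1/z$.

Second, let $\tilde W^j$ be the walk $W^j$ with its jumps omitted. The two walks are congruent modulo $U$. The characteristic function of an increment of $\tilde W^j$ has squared modulus at most

$$1-2\nu_0(1-\nu_0)(1-\cos x)\le e^{-x^2/(\pi^2R)}\qquad(|x|\le\pi).$$

Since $kL\ge T/z\ge RU^2$, Fourier inversion shows that $\tilde W^j_{kL}$ has any given residue modulo $U$ with probability at most $U^{-1}\sum_{l\in\mathbb Z}e^{-2l^2}\le2/U$. So it lies within $2U/z$ of $U\mathbb Z$ with probability at most $C/z$.

Third, during the next $2L$ steps $\tilde W^j$ has variance at most $2L$ and drift at most $L/(MU)\le U/(2z)$. By Kolmogorov's inequality, it moves by more than $U/z$ with probability at most $8Lz^2/U^2\le8z^{-3}$.

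Outside these three events, $W^j$ is clear throughout $[kL,(k+2)L]$. Summing over $j$ and using 3.2 proves 3.3.

For a given session, let $x_j$ be $\lfloor W^j/U\rfloor\bmod N$ at the end of window $j$. While $W^j$ stays clear, $\lfloor W^j/U\rfloor$ changes only at jumps of type $j$. Consider a regular session contained in $[kL,(k+2)L]$. Outside $\mathcal B_k$, the best forecast on $j$ then has residue $x_j$ in all audits of $j$.

*Step 6: the case $F_0\ne0$.* Let the controller always make a best forecast, never reset, and choose $f_j=F_j(x_1,\dots,x_{j-1},\cdot)$. The session starting at time $kL$ is then won whenever it is regular and $\mathcal B_k$ does not occur. Put $V:=z^{-5}\kappa\Sigma$. By 3.3 and $\beta^L\to1$,

$$v^*\ge v_0+(1-o(1))V.\tag{3.4}$$

*Step 7: the case $F_0=0$.* Take any strategy. Its raw return is $v_0$, plus the expected discounted bonuses, minus the expected discounted losses and fees.

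At time $kL$ the clock determines the time $n_k\in[kL,(k+1)L)$ at which it will show 0 if there is no reset. Call the $L$ steps from $n_k$ on *session $k$*. It is *undisturbed* if there is no reset from time $kL$ until its end. Undisturbed sessions are disjoint.

A bonus that does not come from an undisturbed session is paid within $2L$ steps after a reset. Charge it to the last preceding reset. Each reset is charged at most two bonuses, and its fee is larger than their sum and is paid earlier. So these bonuses give no net gain.

Next suppose that session $k$ is undisturbed and won, that $\mathcal B_k$ does not occur, and that some report on a group $j$ differs from $x_j$. By b), at least $M^6/(2R)$ forecasts in that audit are not best. By 3.1 their total loss is at least $1/(264R^2z^4)\ge z^{-5}$, and it is incurred no later than the bonus. These bonuses give no net gain either.

Outside $\mathcal B_k$, there remain the undisturbed won sessions in which all reports are correct. In such a session $f_R(x_R)=F_R(x_1,\dots,x_R)$ by d). Let $j$ be the least index with $f_j(x_j)=F_j(x_1,\dots,x_j)$. By c) and $F_0=0$, the polynomials $f_j$ and $F_j(x_1,\dots,x_{j-1},\cdot)$ have different sums over $G$. Thus $x_j$ is a root of their nonzero difference.

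To bound the probability of this, condition on the parameter, the history up to time $kL$, the controller's random numbers, and all later inputs except the values $e$ of the jumps. This fixes $n_k$ and decides whether session $k$ is regular, which it is with probability $\kappa$. The values of the jumps remain independent.

For each $j$, the polynomial $f_j$ and the numbers $x_1,\dots,x_{j-1}$ depend only on jumps before window $j$. A regular session has a jump of type $j$ in window $j$. Its value $e/U$ has each residue modulo $N$ with probability at most $2/N$. Given all other jumps, the same is therefore true of $x_j$. A nonzero polynomial of degree at most $\Delta$ has at most $\Delta$ roots, so the event in question has probability at most $2\kappa R\Delta/N=o(\kappa)$. Together with 3.3 this gives

$$v^*\le v_0+z^{-5}\sum_k\beta^{kL}\Big(\mathbb P(\mathcal B_k)+\frac{2\kappa R\Delta}N\Big)=v_0+o(V).\tag{3.5}$$

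*Step 8: conclusion.* By 3.2,

$$V\ge z^{-6}T/L\ge M^2z^{-11}\ge z.$$

An error $T^{1/4-\epsilon}$ in $v(s,q)$ causes an error in $v^*$ of at most $M^2T^{-\epsilon}\le V/z$. The number $\kappa$ can be computed by a recursion over the $L$ steps, and $v_0$ can be estimated to within 1 by simulation. Both take time $T^{O(1)}$.

So an algorithm as in i) distinguishes 3.4 from 3.5 in time $T^{O(1)}=2^{O(m/\log m)}$. By step 1 this contradicts (H). □

**Remark 3.6.** On the class in theorem 9, corollary 8 gives accuracy $T^{1/4}(\log T)^{O(1)}$. Under (H), the exponent $1/4$ is therefore exactly the limit of polynomial methods on that class, for the value as well as for the strategy.

The powers of $d$ and $\log T$ in theorem 7 are not claimed to be optimal. The theorem does not cover van Hee's case $B\ne S$, in which the controller decides how much it observes.

The successive approximations of Martin (1967), Satia and Lave (1973) and van Hee (1976) reach any prescribed accuracy, but they have no polynomial bound in $d$ and $T$ jointly. Bayes-adaptive tree search, as in Guez, Silver and Dayan (2012), also converges to the Bayes value. Theorem 9 applies to every such method when it is stopped after polynomial time.

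The ingredients of $\hat\pi$ are known. Shapiro, Zhou, Lin and Wang (2023) repeatedly solve the control problem for the posterior average distribution. Infrequent updating is used by Jaksch, Ortner and Auer (2010) and by Abbasi-Yadkori and Szepesvári (2014). The last two papers, and Wan, Sinclair, Shah and Wainwright (2024) for exogenous inputs, prove square-root regret bounds against a controller who knows the parameter. By remark 2.14, bounds of this kind cannot pass the exponent $1/2$.

Kolter and Ng (2009) compare directly with a Bayes strategy. They use the fact that a Dirichlet predictive distribution moves by $O(1/n)$ per observation, and their bounds grow polynomially with the planning horizon. The slow movement of the predictive distribution is our starting point too. To our knowledge, the argument of lemmas 4 and 5 and the exponent $1/4$ are new.

Hardness results for control under partial information go back to Papadimitriou and Tsitsiklis (1987). For recent results on a hidden fixed environment, see Bordais and Raskin (2026) and Brice et al. (2026). The use of interactive proofs to show that stochastic optimization is hard to approximate goes back to Condon, Feigenbaum, Lund and Shor (1997). Grouping variables before interpolation comes from Babai, Fortnow, Levin and Szegedy (1991), and keeping a prover honest by a scoring rule from Azar and Micali (2012). Our reduction adds the storage of the challenges in an uncontrolled posterior, on successively shorter time scales. This is cheap enough to repeat the protocol nearly $T^{1/4}$ times.

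## Literature

Abbasi-Yadkori, Y. and C. Szepesvári (2014); Bayesian optimal control of smoothly parameterized systems: the lazy posterior sampling algorithm, arXiv:1406.3926.

Azar, P.D. and S. Micali (2012); Rational proofs, Proceedings of STOC 2012.

Babai, L., L. Fortnow, L.A. Levin and M. Szegedy (1991); Checking computations in polylogarithmic time, Proceedings of STOC 1991.

Bordais, B. and J.-F. Raskin (2026); Multi-environment MDPs with prior and universal semantics, arXiv:2602.10938.

Brice, L., F. Cano, K. Chatterjee, T.A. Henzinger and S. Muroya (2026); Multi-environment POMDPs with finite-horizon objectives, arXiv:2605.07537.

Condon, A., J. Feigenbaum, C. Lund and P. Shor (1997); Random debaters and the hardness of approximating stochastic functions, SIAM Journal on Computing 26.

Dell, H., T. Husfeldt, D. Marx, N. Taslaman and M. Wahlén (2014); Exponential time complexity of the permanent and the Tutte polynomial, ACM Transactions on Algorithms 10.

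Guez, A., D. Silver and P. Dayan (2012); Efficient Bayes-adaptive reinforcement learning using sample-based search, arXiv:1205.3109.

van Hee, K.M. (1976); Approximations in Bayesian controlled Markov chains, Memorandum COSOR 76-15, Eindhoven University of Technology.

Impagliazzo, R., R. Paturi and F. Zane (2001); Which problems have strongly exponential complexity?, Journal of Computer and System Sciences 63.

Jaksch, T., R. Ortner and P. Auer (2010); Near-optimal regret bounds for reinforcement learning, Journal of Machine Learning Research 11.

Kolter, J.Z. and A.Y. Ng (2009); Near-Bayesian exploration in polynomial time, Proceedings of ICML 2009.

Lund, C., L. Fortnow, H. Karloff and N. Nisan (1992); Algebraic methods for interactive proof systems, Journal of the ACM 39.

Martin, J.J. (1967); Bayesian decision problems and Markov chains, Wiley, New York.

Papadimitriou, C.H. and J.N. Tsitsiklis (1987); The complexity of Markov decision processes, Mathematics of Operations Research 12.

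Satia, J.K. and R.E. Lave (1973); Markovian decision processes with uncertain transition probabilities, Operations Research 21.

Shapiro, A., E. Zhou, Y. Lin and Y. Wang (2023); Episodic Bayesian optimal control with unknown randomness distributions, arXiv:2308.08478.

Wan, J., S.R. Sinclair, D. Shah and M.J. Wainwright (2024); Exploiting exogenous structure for sample-efficient reinforcement learning, arXiv:2409.14557.
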